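# Noisy Markov Chains and Gaussian White Noise: the Exact Threshold for Asymptotic Equivalence.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Markov chain on the $d$-dimensional torus whose unknown transition density is bounded above and away from zero and has Hölder smoothness $\sigma\ge 0$. The chain is observed with additive noise of known law, whose Fourier coefficients are of order $|w|^{-\alpha}$. We prove that this model is globally asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian white noise model if $\sigma+2\alpha>d$, and to no Gaussian shift experiment otherwise. The value $\sigma=0$ stands for mere measurability, so no smoothness is needed when $\alpha>d/2$. Under the same two-sided bounds, equivalence also holds for every known emission kernel when $\sigma>d$. It holds without smoothness, on a general state space, when the normalized emission likelihoods have finite box dimension in $L^2$.

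## 1 Introduction.

Let $X$ be a stationary Markov chain with unknown transition density $\pi$. Given $X$, the observations $Y_1,\dots,Y_n$ are independent with laws $T(X_i,\cdot)$, where the kernel $T$ is known. The leading example is $Y_i=X_i+\varepsilon_i$.

### 1.1 Hidden Markov models and inverse problems in white noise.

Clémençon (2003) viewed the estimation of $\pi$ as an inverse problem. For additive noise he adapted the wavelet-vaguelette method, which Donoho (1995) had designed for Gaussian data, and obtained nearly minimax rates. Lacour (2008a, b) constructed further adaptive estimators, and Gassiat, Le Corff & Lehéricy (2020) proved consistency with unknown noise.

In this literature each risk bound is established directly for the dependent, non-Gaussian observations. We ask whether the hidden chain is in fact asymptotically equivalent to an inverse problem in white noise. If so, every decision problem with bounded loss has the same asymptotic answer in the two models.

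### 1.2 Earlier work on asymptotic equivalence.

Equivalence with white noise was proved for regression by Brown & Low (1996) and Reiß (2008), and for density estimation by Nussbaum (1996) and Brown, Carter, Low & Zhang (2004). These results assume smoothness above half the dimension, and Brown & Zhang (1998) showed that such a condition is needed. The role of lower bounds on the density is studied by Ray & Schmidt-Hieber (2018).

For dependent data there are results on autoregression (Grama & Neumann (2006)), diffusions (Dalalyan & Reiß (2007)) and Gaussian processes (Golubev, Nussbaum & Zhou (2010), Reiß (2011), Butucea, Meister & Rohde (2024)). There the process is directly observed or Gaussian. We know of no published equivalence theorem for a hidden chain with a nonparametric transition density.

### 1.3 Noise as a substitute for smoothness.

For chains on the torus with transition density bounded above and below, we show that equivalence holds exactly when $\sigma+2\alpha>d$. Clémençon takes a bounded noise density whose Fourier transform is of order $|w|^{-\alpha}$. On the torus, Parseval's identity then forces $\alpha>d/2$. In the periodic version of his model, equivalence therefore holds over *all* measurable transition densities between two positive constants, although this class admits no uniformly consistent estimator in $L^2$.

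The difficulty is that the likelihood is nonlinear in $\pi$ and has infinite memory, while $\pi$ cannot be localized well enough to linearize it. We show that the log-likelihoods are nevertheless close to linear spaces of small dimension, and that this property implies equivalence.

### 1.4 Contents.

Section 2 describes the experiments and states the results. Section 3 contains the proofs.

## 2 Asymptotic equivalence for Markov chains observed with noise.

### 2.1 Statistical model.

**Assumptions.** The state space $E$ and the observation space $\mathcal Y$ are standard Borel, and $\lambda$ is a probability on $E$. Fix $0<c<1$. Let $\mathcal P_0$ be the set of all measurable transition densities with respect to $\lambda$ such that
$$c\le\pi(x,x')\le 1/c. \tag{1}$$
The chain starts from its stationary density $f$, which obeys the same bounds. Write $\lambda(dx)T(x,dy)=\nu(dy)S(y,dx)$. With respect to $\nu^{\otimes n}$, the observations have density
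$$p^n_\pi(y)=\int f(x_1)\pi(x_1,x_2)\cdots\pi(x_{n-1},x_n)\prod_{i=1}^nS(y_i,dx_i).$$
We call this experiment $\mathcal E_n$.

**The additive model.** Here $E=\mathcal Y=\mathbb T^d$, $\lambda$ is uniform, and $Y_i=X_i+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. with law $k$ and independent of $X$. Then $\nu=\lambda$ and $Sg=k*g$. The characters $e_w$, $w\in\mathbb Z^d$, satisfy $k*e_w=\hat k(w)e_w$.

**Smoothness constraints.** When $E=\mathbb T^d$ and $\sigma>0$, we fix $R>0$ and set
$$\mathcal P_\sigma=\{\pi\in\mathcal P_0:\ \|\pi-1\|_{C^\sigma(\mathbb T^{2d})}\le R\}.$$

**Definition 1** *The deficiency of $(P_\pi)$ with respect to $(Q_\pi)$ is $\inf_{\mathsf K}\sup_\pi\|\mathsf KP_\pi-Q_\pi\|_{TV}$, the infimum being over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies. A Gaussian shift experiment consists in observing $\mu(\pi)$ in standard white noise, where $\mu$ is any map into a separable Hilbert space.*

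### 2.2 The white noise experiment.

Let $m=4L$, where the integers $L=L_n$ satisfy $L/\log n\to\infty$ and $L=n^{o(1)}$. Closing the chain into a loop of length $m$ gives
$$q_\pi(y)=\int\pi(x_1,x_2)\cdots\pi(x_{m-1},x_m)\,\pi(x_m,x_1)\prod_{i=1}^mS(y_i,dx_i).$$
In the additive model, this is the cyclic product of the $\pi$'s convolved with $k^{\otimes m}$. The experiment $\mathcal G_n$ consists in observing
$$dZ=\sqrt{q_\pi}\,d\nu^{\otimes m}+\tfrac12\sqrt{m/n}\;dW, \tag{2}$$
where $W$ is white noise on $L^2(\nu^{\otimes m})$. The experiment $\mathcal L_n$ consists of $\lfloor n/m\rfloor$ independent loops with density proportional to $q_\pi$.

### 2.3 Main results.

#### 2.3.1 Lower bound on Le Cam's distance.

**Theorem 2** *In the additive model, let $\sigma,\alpha\ge0$ and $|\hat k(w)|\asymp|w|^{-\alpha}$ as $|w|\to\infty$. If $\sigma+2\alpha\le d$, then over $\mathcal P_\sigma$*
$$\liminf_n\Delta(\mathcal E_n,\mathcal G'_n)>0$$
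*for every sequence $\mathcal G'_n$ of Gaussian shift experiments.*

#### 2.3.2 Upper bounds on Le Cam's distance.

**Theorem 3** *In the additive model, let $\sigma,\alpha\ge0$ and $|\hat k(w)|\le C(1+|w|)^{-\alpha}$. If $\sigma+2\alpha>d$, then over $\mathcal P_\sigma$*
$$\Delta(\mathcal E_n,\mathcal G_n)\to0\qquad\text{and}\qquad\Delta(\mathcal E_n,\mathcal L_n)\to0. \tag{3}$$

**Theorem 4** *The conclusion (3) also holds in the following two cases.*

*(a) Over $\mathcal P_\sigma$ with $\sigma>d$, for every probability $\lambda$ on $\mathbb T^d$ and every kernel $T$.*

*(b) Over $\mathcal P_0$, on any state space, if $S(y,dx)=\varphi_y(x)\lambda(dx)$ and there are $C,\delta>0$ such that, for each $j\ge0$, the set $\{\varphi_y:y\in\mathcal Y\}$ is covered by $2^j$ balls of $L^2(\lambda)$ of radius $C2^{-\delta j}$.*

**Example 5** Case (b) contains every kernel with finitely many outputs. It also contains chains on $[0,1]$ observed on the line with Laplace noise, since $\varphi_y$ is then Lipschitz in $y\in[0,1]$ and does not vary with $y$ on either side of this interval. Finally, it contains the case $\sigma=0$ of Theorem 3: for $\alpha>d/2$, the map $y\mapsto k(y-\cdot)$ is Hölder into $L^2$.

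**Remark 6** No identifiability is assumed. Condition (1) is stronger than the geometric regularity used by Clémençon (2003), and the exact threshold is established only on the torus. We claim no rate of convergence for $\Delta$.

### 2.4 Insights.

The threshold can be guessed as follows. There are about $M^{2d}$ perturbations of $\pi$ with frequency of order $M$ in both variables, and each is observed with amplitude $M^{-\sigma-2\alpha}$. They become detectable at $n\approx M^{2\sigma+4\alpha}$. A joint Gaussian approximation requires their number to be small compared with $n$.

The loops remove a boundary effect. Cutting the trajectory into open blocks loses one transition per block, whereas a loop has as many transitions as sites.

## 3 Proofs of Theorems 2, 3 and 4.

In 3.1–3.5, $\Theta$ is the parameter set of Theorem 3 or 4. Constants $C$ may change from line to line and do not depend on $n$ or on points of $\Theta$. We put $\vartheta=1-c^2$, so that $\vartheta^L$ is smaller than any power of $1/n$.

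### 3.1 Kolmogorov widths.

For a bounded subset $F$ of a normed space, let $|F|=\sup_{g\in F}\|g\|$ and
$$d_j(F)=\inf_{\dim V\le j}\ \sup_{g\in F}\operatorname{dist}(g,V),\qquad [F]_s=\sup_{j\ge0}(j+1)^sd_j(F).$$
Functions carry the supremum norm, taken modulo null sets from 3.3 on. For a family indexed by $\pi$ we write simply $[g_\pi]_s$. Passing between real and complex scalars only changes constants.

A linear map multiplies $[F]_s$ by at most its norm. If $F$ lies in a space of dimension $D$, then $[F]_s\le D^s|F|$. For $s'<s$ and $\zeta=1/(1+s)$,
$$[F]_{s'}\le[F]_s^{s'/s}|F|^{1-s'/s},\qquad \Big[\sum_iF_i\Big]_s^\zeta\le\sum_i[F_i]_s^\zeta. \tag{4}$$
For the second inequality, give $F_i$ a space of dimension $\lceil(j+1)\omega_i\rceil-1$, where the $\omega_i$ are proportional to $[F_i]_s^\zeta$ and sum to one.

We use two published results.

* By Carl (1981), the metric entropy of $F$ at scale $t$ is at most $C([F]_s/t)^{1/s}$.
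* By the dual form of the theorem of Carl & Pajor (1988), if $F$ is the image of a Hilbert unit ball under an operator $u$ into $\ell_\infty^D$, then $d_j(F)\le C\|u\|\sqrt{\log(eD)/(j+1)}$. Hence, for $s\ge1/2$,
$$[F]_s\le C\|u\|\,D^{s-1/2}\sqrt{\log(eD)}. \tag{5}$$

The exponent in the next lemma is due to Li & Zhang (2026), who improved on Cohen & DeVore (2016). We give a proof because we need a constant that is uniform in the map.

**Lemma 7** *Let $F$ be a subset of a complex Banach space with $[F]_s<\infty$, and let $U$ map $F$ into a Banach space. Suppose that, on the open unit ball around each point of $F$, $U$ extends to a holomorphic map bounded by $B$. Then $[U(F)]_{s'}\le CB$ for $s'<s$, where $C$ depends only on $F,s,s'$.*

**Proof.** Take $s'<s''<s$ and a small $a>0$. By total boundedness and (4), $F$ is a finite union of sets $g+F'$ with $g\in F$ and $[F']_{s''}\le a$. Each $u\in F'$ is a sum $\sum_{j\ge0}u_j$, where $u_j$ lies in a fixed space of dimension at most $2^{j+2}$ and $\|u_j\|\le4a2^{-js''}$.

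By Cauchy's estimate and polarization, $U(g+u)=\sum_rU_r(u,\dots,u)$ with $r$-linear maps of norm at most $Be^r$. Expand each argument and apply (4) with $\zeta=1/(1+s')$:
$$[U(g+F')]_{s'}^\zeta\le B^\zeta\sum_{r\ge0}\Big(\sum_{j\ge0}\big(4ea\,2^{(j+2)s'-js''}\big)^\zeta\Big)^r.$$
This is at most $2B^\zeta$ when $a$ is small. ∎

### 3.2 Widths of the log-likelihoods.

Let $\mathcal V$ be a space of bounded functions containing the constants, and fix a point $x_0$ of their domain. Call an operator on $\mathcal V$ *admissible* if it has the form $Pv(x')=\int v(x)a(x,x')\mu(dx)$, with $\mu$ a probability and $c\le a\le1/c$. The following complex perturbation bound is in the spirit of Han & Marcus (2006).

**Lemma 8** *There is $\epsilon=\epsilon(c)\in(0,1)$ with the following property. Let the $P_i$ be admissible, let $v_0=1$, and let*
$$v_i=P_iv_{i-1}+\sum_{r=1}^iB_{i,r}v_{i-r},\qquad\|B_{i,r}\|\le2\epsilon^r.$$
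*Then $v_i(x_0)$ has a logarithm of modulus at most $Ci$, which is holomorphic in the $B$'s and real when they are real.*

**Proof.** Let $u_i=P_i\cdots P_11$. Then $\sup u_i\le c^{-2}\inf u_i$, $\inf u_i\ge c\inf u_{i-1}$ and $|\log u_i|\le Ci$. The ratio $\rho_i=v_i/u_i$ satisfies $\rho_i=M_i\rho_{i-1}+g_i$, where
$$M_i\rho=\frac{P_i(u_{i-1}\rho)}{u_i},\qquad\|g_i\|\le2c^{-2}\sum_r(\epsilon/c)^r\|\rho_{i-r}\|.$$
The Markov kernel $M_i$ dominates $c^2$ times a fixed probability. It therefore multiplies $\operatorname{osc}\rho=\sup|\rho(x)-\rho(x')|$ by at most $\vartheta$.

Put $z_i=\rho_i(x_0)$ and $\eta=c^2/4$. We show by induction that
$$\operatorname{osc}\rho_i\le\eta|z_i|,\qquad|z_i-z_{i-1}|\le2\eta|z_{i-1}|.$$
The earlier steps give $\|\rho_{i-r}\|\le2^r|z_{i-1}|$, so $\|g_i\|\le\eta^2|z_{i-1}|$ if $\epsilon$ is small. The second inequality follows. Then
$$\operatorname{osc}\rho_i\le\big((1-4\eta)\eta+2\eta^2\big)|z_{i-1}|\le\eta|z_i|.$$
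The required logarithm is $\log u_i(x_0)+\sum_{j\le i}\operatorname{Log}(z_j/z_{j-1})$. ∎

Omitting indices on the right, define $\Phi^1_\pi=\log p^1_\pi$ and
$$\Phi_\pi^r(y)=\log\frac{p(y_1\dots y_r)\,p(y_2\dots y_{r-1})}{p(y_1\dots y_{r-1})\,p(y_2\dots y_r)},\qquad r\ge2.$$
By telescoping,
$$\log p^n_\pi(y)=\sum_{1\le i\le j\le n}\Phi_\pi^{j-i+1}(y_i\dots y_j). \tag{6}$$
For blocks $u,w,v\in\mathcal Y^L$, let $a_\pi=p^L_\pi$, and let $b_\pi(w|u,v)$ be the conditional density of the middle block under $p^{3L}_\pi(uwv)$.

**Lemma 9** *We have $|\Phi^r_\pi|\le C\vartheta^r$, and the $l$-step transition density is $f(x')e^{O(\vartheta^l)}$. Moreover,*
$$p_\pi(u_0w_1u_1\cdots w_Nu_N)=e^{O(N\vartheta^L)}\prod_{i=0}^Na_\pi(u_i)\prod_{i=1}^Nb_\pi(w_i|u_{i-1},u_i),$$
$$q_\pi(uwvw')=e^{O(\vartheta^L)}a_\pi(u)a_\pi(v)\,b_\pi(w|u,v)\,b_\pi(w'|v,u).$$

**Proof.** Allow a blank letter, for which $S$ equals $\lambda$. For a word $y$ of length $r$, put
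$$G_y(x,x')=\int\pi(x,x_1)\cdots\pi(x_r,x')\prod_iS(y_i,dx_i).$$
The ratio $G_y(x,\cdot)/G_y(x_0,\cdot)$ lies in $[c^2,c^{-2}]$. By the contraction in the preceding proof, its oscillation is at most $c^{-2}\vartheta^r$. Hence $G_y(x,x')=e^{O(\vartheta^r)}\phi_y(x)\psi_y(x')$ for some positive $\phi_y,\psi_y$. Applying this to $y_2\dots y_{r-1}$ and to blank words gives the first two claims.

Write $\approx$ for equality up to $e^{O(\vartheta^L)}$. A blank middle block gives $\int p(uwv)\nu^{\otimes L}(dw)\approx a(u)a(v)$. Set $\beta_u=\int f\phi_u\,d\lambda$, $\beta'_u=\int\psi_u\,d\lambda$ and
$$H(u,w,v)=\int\psi_u(x_1)\prod_{i<L}\pi(x_i,x_{i+1})\,\phi_v(x_L)\prod_iS(w_i,dx_i).$$
Then $a(u)\approx\beta_u\beta'_u$ and $p(uwv)\approx\beta_uH\beta'_v$, so $b\approx H/(\beta'_u\beta_v)$. Up to the stated errors, the path density is $\beta_{u_0}\prod_iH(u_{i-1},w_i,u_i)\,\beta'_{u_N}$, and the loop density is $H(u,w,v)H(v,w',u)$. ∎

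The next proposition is the only place where the assumptions on $\sigma$ and $T$ are used.

**Proposition 10** *There is $s>1/2$ such that $[\log p^n_\pi]_s\le Cn$ for all $n\ge1$.*

**Proof.** We shall write $\pi=\pi_*+h$, where $c\le\pi_*\le1/c$ and every $\pi_*(x,\cdot)$ belongs to a finite-dimensional space $\mathcal V$. Define operators on $\mathcal V$ by
$$A_r^\pi(y)v(x')=\int v(x_1)h(x_1,x_2)\cdots h(x_{r-1},x_r)\,\pi_*(x_r,x')\prod_{i=1}^rS(y_i,dx_i).$$
The operator $A_1^\pi(y)$ is admissible. We first find $s_0>1/2$ and $C_0\ge1$ such that, for every $t\in(0,1)$, the decomposition can be chosen with
$$\sup_y\|A_r^\pi(y)\|\le c^{-1}t^{r-1},\qquad[A_r^\pi]_{s_0}\le C_tC_0^r. \tag{7}$$
Only $C_t$ may depend on $t$, so it suffices to prove the second bound for each matrix entry.

*Step 1: the smooth cases.* Let $\sigma>0$. Take for $\pi_*$ a Fejér mean of $\pi$, of a fixed order so large that $\|h\|_\infty\le t$. Let $\mathcal V$ be the corresponding space of trigonometric polynomials. The first bound in (7) is immediate, and $\|h\|_{C^\sigma}\le2R$.

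An entry of $A_r^\pi$ has the form $S^{\otimes r}G$, where
$$G(x)=v(x_1)\prod_{i<r}h(x_i,x_{i+1})\,v'(x_r)$$
and $v,v'\in\mathcal V$ are bounded by $1/c$. By Jackson's theorem, $h=\sum_{l\ge0}h_l$, where $h_l$ has degree less than $2^l$ and $\|h_l\|_\infty\le C2^{-l\sigma}$.

Split the spectrum in each $x_i$ into the shells $2^{j_i-1}\le|w|_\infty<2^{j_i}$, with $j_i=0$ standing for $w=0$. This gives $G=\sum_{\mathbf j}G_{\mathbf j}$. Write $|\mathbf j|=\sum_i j_i$. Each variable occurs in two factors, so the product containing $h_{l_1},\dots,h_{l_{r-1}}$ contributes to $G_{\mathbf j}$ only if $|\mathbf j|\le2\sum_i l_i+r+C_t$. Summing over the $l_i$, we get, for $0<\tau<\sigma/2$,
$$\|G_{\mathbf j}\|_2\le C_tC^r2^{-\tau|\mathbf j|},\qquad\|k^{\otimes r}*G_{\mathbf j}\|_2\le C_tC^r2^{-(\tau+\alpha)|\mathbf j|},$$
the norms being taken for the uniform measure.

Sample the last polynomial on the regular grid with $D=\prod_i2^{d(j_i+2)}$ points. Sampling has norm at most $\sqrt D$ from these polynomials, with their $L^2$ norm, into $\ell_\infty^D$. Reconstruction by de la Vallée Poussin kernels has norm at most $C^r$ from $\ell^D_\infty$ to the continuous functions. By (5),
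$$[k^{\otimes r}*G_{\mathbf j}]_{s_0}\le C_tC^r\,2^{(ds_0-\tau-\alpha)|\mathbf j|}\sqrt{r+|\mathbf j|}.$$
Since $\sigma+2\alpha>d$, we can arrange that $d/2<ds_0<\tau+\alpha$. Summation by (4) proves (7). For Theorem 4(a), apply the same argument to $G$ itself, with $\alpha=0$, and then apply the contraction $S^{\otimes r}$.

*Step 2: the case of Theorem 4(b).* We use the weak regularity lemma of Frieze & Kannan (1999). For every $t'>0$ and every $\pi$, it provides a partition of $E$ into at most $J(t',c)$ cells such that the average $\pi_*$ of $\pi$ over products of cells satisfies $\|h\|_{L^\infty\to L^1}\le t'$. As $|h|\le1/c$, interpolation gives $\|h\|_{L^2\to L^2}\le C\sqrt{t'}$.

The partition depends on $\pi$. After splitting $\Theta$ according to the number $J$ of cells, we identify the functions that are constant on cells with the fixed space $\mathcal V=\ell_\infty^J$.

The $\varphi_y$ are probability densities, bounded in $L^2$. Truncating them at a level $B$ shows that the kernel $\sqrt{\varphi_y(x)}\,h(x,x')\sqrt{\varphi_{y'}(x')}$ has operator norm at most $CB\sqrt{t'}+CB^{-1/2}$ on $L^2$. Choose $B$, then $t'$, to make this at most $t$. Composing $r-1$ such operators gives the first bound in (7).

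An entry of $A_r^\pi(y)$ is $\langle G,\varphi_{y_1}\otimes\dots\otimes\varphi_{y_r}\rangle$ with $\|G\|_{L^2}\le c^{-r}$. The covering assumption gives $\varphi_y=\sum_{j\ge0}\varphi_{y,j}$, where $y\mapsto\varphi_{y,j}$ takes at most $4^j$ values, of norm at most $C2^{-\delta j}$. Expand the tensor product. By (5), the term indexed by $\mathbf j$ satisfies
$$[\,\cdot\,]_{s_0}\le C^r\,2^{(2s_0-1-\delta)|\mathbf j|}\sqrt{1+|\mathbf j|}.$$
Taking $1<2s_0<1+\delta$ and summing by (4) proves (7).

*Step 3: from exponential to linear growth.* Fix $1/2<s<s_2<s_1<s_0$, and let $\epsilon$ be as in Lemma 8. By (4) and (7), $[A_r^\pi]_{s_1}\le C_t(C_0t^{1-s_1/s_0})^r$. Fix $t$ so small that this is at most $C(\epsilon/2)^r$, and that $\|A_r^\pi(y)\|\le\epsilon^r$ for $r\ge2$. In the Banach space of sequences $(A_r)$ with norm $\sup_{r,y}\epsilon^{-r}\|A_r(y)\|$, the set $F=\{(A_r^\pi)_r:\pi\in\Theta\}$ then satisfies $[F]_{s_1}<\infty$.

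For any such sequence and any word $y$, define
$$v_0=1,\qquad v_i=\sum_{r=1}^iA_r(y_{i-r+1}\dots y_i)\,v_{i-r}.$$
Here a blank letter means that the corresponding argument of $A_r$ is integrated against $\nu$. For $A=A^\pi$, expanding each $\pi$ as $\pi_*+h$ shows that
$$v_i(x')=\int\pi(x_1,x_2)\cdots\pi(x_{i-1},x_i)\,\pi_*(x_i,x')\prod_{j\le i}S(y_j,dx_j).$$

Put $l$ blanks on each side of $y\in\mathcal Y^n$. By Lemma 9,
$$\log v_{n+2l}(x_0)=\log p_\pi^n(y)+\log\int f(x)\pi_*(x,x_0)\lambda(dx)+O(\vartheta^l).$$
By Lemma 8, the left side extends holomorphically to the unit ball around each point of $F$, with values in the bounded functions of $y$ and with bound $C(n+l)$. Lemma 7 gives
$$d_{j+1}(\{\log p^n_\pi\})\le C(n+l)(j+1)^{-s_2}+C\vartheta^l.$$
Take for $l$ a large multiple of $\log(j+2)$, and note that $|\log p^n_\pi|\le Cn$. ∎

### 3.3 Local likelihood ratios of blocks.

For blocks, Proposition 10 leaves a factor $L$. We now remove it locally. Put
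$$U(\pi_0)=\{\pi\in\Theta:\ \|p^{3L}_\pi-p^{3L}_{\pi_0}\|_1\le n^{-1/10}\}.$$

**Lemma 11** *There are $s>1/2$ and $\delta_n\to0$ such that the following holds for large $n$ and every $\pi_0$. One can choose sets of "good" words of lengths $L$ and $3L$, each of probability at least $1-n^{-3}$ under every $\pi\in U(\pi_0)$, such that the families*
$$\ell^1_\pi=1_{\rm good}\log(p^L_\pi/p^L_{\pi_0}),\qquad\ell^2_\pi=1_{\rm good}\log(p^{3L}_\pi/p^{3L}_{\pi_0}),\qquad\pi\in U(\pi_0),$$
*satisfy $[\ell^i_\pi]_s\le\delta_n$.*

**Proof.** For $r\le3L$, let $F_r=\{\Phi^r_\pi-\Phi^r_{\pi_0}:\pi\in U(\pi_0)\}$. Lowering the exponent of Proposition 10, we obtain $s>1/2$ and $\eta>0$ with
$$[F_r]_s\le Cr|F_r|^\eta,\qquad|F_r|\le C\vartheta^r.$$
For fixed $r$, the set $\{p^r_\pi\}$ is bounded below and totally bounded in $L^\infty$. On its closure, the $L^1$ and $L^\infty$ distances are therefore uniformly equivalent. Thus $|F_r|\to0$, uniformly in $\pi_0$.

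Under $\pi_0$, the log-likelihood ratio of a word of length at most $3L$ exceeds $n^{-1/20}$ in modulus with probability at most $Cn^{-1/20}$. As $F_r$ is bounded, $\mathbb E_{\pi_0}g^2\le Cn^{-1/20}$ for $g\in F_r$.

We bound the envelope $H_r=\sup_{g\in F_r}|g|$, the supremum being over a countable dense subset. The argument resembles the rank bounds of Alon (2009). Draw $z_1,\dots,z_M$ independently from $p^r_{\pi_0}$. Choose $g_i\in\pm F_r$, depending only on $z_i$, with $g_i(z_i)\ge H_r(z_i)/2$.

The singular values $\varsigma_i$ of the matrix $B=(g_i(z_l)/M)_{i,l}$ satisfy $\sum_{i>j}\varsigma_i^2\le d_j(F_r)^2\le Cj^{-2s}$. Hence
$$\operatorname{tr}B\le\sqrt j\,\|B\|_{HS}+Cj^{1/2-s},\qquad\mathbb E\|B\|_{HS}^2\le C/M+Cn^{-1/20}.$$
Let $M\to\infty$ and take $j\asymp n^{1/40}$. This gives $\mathbb E_{\pi_0}H_r\le n^{-2\beta}$ for some $\beta\in(0,1/10)$. Therefore $\mathcal R_r=\{H_r>n^{-\beta}\}$ has probability at most $2n^{-\beta}$ under every $\pi\in U(\pi_0)$.

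Call a word good if, for each $r$, at most $Kr$ of its windows of length $r$ belong to $\mathcal R_r$. A bad word has $K$ disjoint such windows for some $r$. By (1), the law of a window given the past is at most $c^{-2}$ times its stationary law. So bad words have probability at most $3L(6c^{-2}Ln^{-\beta})^K$, which is below $n^{-3}$ for a large fixed $K$.

In (6), separate the windows that belong to $\mathcal R_r$ from the others. By (4),
$$[\ell^i_\pi]_s^\zeta\le\sum_{r\le3L}\big(CKr^2|F_r|^\eta\big)^\zeta+3L\big(CL^2n^{-\beta\eta}\big)^\zeta.$$
The sum tends to zero by dominated convergence, and the last term does so because $L=n^{o(1)}$. ∎

### 3.4 A local Gaussian approximation.

For Gram matrices $\Gamma,\Gamma'$ indexed by a finite parameter set, let
$$\mathbf d(\Gamma,\Gamma')=\inf\max_\pi|x_\pi-x'_\pi|,$$
the infimum being over families in a common Hilbert space with these Gram matrices. Gluing realizations gives the triangle inequality. Taking direct sums gives
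$$\mathbf d^2(\Gamma_1+\Gamma_2,\Gamma_1'+\Gamma_2')\le\mathbf d^2(\Gamma_1,\Gamma'_1)+\mathbf d^2(\Gamma_2,\Gamma'_2).$$
Given functions $\ell_\pi$, we identify a quadratic form $Q$ with the matrix $(Q(\ell_\pi,\ell_{\pi'}))$.

**Lemma 12** *Let $(\ell_\pi)$ be a finite family of functions on a finite set $I$, with $[\ell_\pi]_s\le1$ and $s>1/2$. Let $Q_1,\dots,Q_N$ be i.i.d. nonnegative quadratic forms on $\mathbb R^I$ such that $Q_i(g)\le\|g\|_\infty^2$ and $N\,\mathbb E[Q_1(\ell_\pi)^2]\le\kappa\le1$ for all $\pi$. Then*
$$\mathbb E\,\mathbf d^2\Big(\sum_iQ_i,\ N\mathbb EQ_1\Big)\le C\kappa^\eta,$$
*where $C,\eta>0$ depend only on $s$.*

**Proof.** Choose spaces $0=V_0\subset V_1\subset\cdots$, eventually equal to $\mathbb R^I$, with $\dim V_j\le2^{j+1}$ and $\operatorname{dist}_\infty(\ell_\pi,V_j)\le2^{-js}$.

*Step 1: a triangular isometry.* The idea comes from Reiß (2008). Suppose that two nonnegative forms satisfy $|Q'-Q|\le\epsilon_jQ$ on $V_j$, with $\epsilon_j$ nondecreasing. We claim that
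$$\mathbf d(Q,Q')\le4\sum_{j\ge1}\min(\epsilon_j,\sqrt{\epsilon_j})\,\max_\pi\operatorname{dist}_Q(\ell_\pi,V_{j-1}). \tag{8}$$
Factor out the kernel of $Q$, and denote the two seminorms by $|\cdot|$ and $|\cdot|'$. Let $W_j$ and $W'_j$ be the orthogonal complements of $V_{j-1}$ in $V_j$ for $Q$ and $Q'$.

If $\epsilon_j\le1/2$, the $Q'$-orthogonal projection $P:W_j\to W_j'$ satisfies
$$|g-Pg|'\le\sqrt2\,\epsilon_j|g|,\qquad|Q'(Pg)-Q(g)|\le2\epsilon_jQ(g).$$
Its polar part $O$ is thus an isometry with $|g-Og|'\le4\epsilon_j|g|$. If $\epsilon_j>1/2$, let $O$ send $W_j$ isometrically into a new orthogonal summand. The error is then at most $\sqrt{2+\epsilon_j}\,|g|$.

The images of the $W_j$ are orthogonal, so $O$ is an isometry of the whole space. Summing the errors over the components of $\ell_\pi$ proves (8).

*Step 2: removing forms of large trace.* We do this iteratively, as in the outlier removal of Dunagan & Vempala (2004). Let $\Xi_0$ be the set of all forms. Given $\Xi_r$, put
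$$N_r=N\,\mathbb P(Q_1\in\Xi_r),\qquad\bar Q_r=N\,\mathbb E[Q_1;Q_1\in\Xi_r].$$
Let $\Xi_{r+1}$ consist of the forms in $\Xi_r$ whose trace on some $V_j$, relative to $\bar Q_r$, exceeds $\Lambda_j=8j^22^j/N_r$. This trace has conditional mean at most $2^{j+1}/N_r$. Markov's inequality therefore gives $N_{r+1}\le N_r/2$.

Compare $\bar Q_r$ with
$$Q'_r=\sum_iQ_i1\{Q_i\in\Xi_r\setminus\Xi_{r+1}\}+\bar Q_{r+1}.$$
In a $\bar Q_r$-orthonormal basis of $V_j$, their difference is a sum of independent centered matrices. Each has norm at most $\Lambda_j$, and the total variance has norm at most $\Lambda_j$. By the matrix Bernstein inequality (Tropp (2012)), the norm $\epsilon_j$ of the difference satisfies
$$\mathbb P(\epsilon_j>x)\le2^{j+2}\exp\Big(-\frac{x^2}{2\Lambda_j(1+x)}\Big).$$
Thus $\mathbb E\min(\epsilon_j^2,\epsilon_j)\le Cj\Lambda_j$.

By the Cauchy–Schwarz inequality, $\bar Q_r(\ell_\pi)\le\sqrt{\kappa N_r}$. Now (8) yields, for some $\eta'>0$,
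$$\big(\mathbb E\,\mathbf d^2(\bar Q_r,Q'_r)\big)^{1/2}\le C\sum_jj^{3/2}2^{j/2}\min\big(2^{-js},(\kappa/N_r)^{1/4}\big)\le C(\kappa/N_r)^{\eta'}.$$
Replace $\bar Q_r$ by $Q'_r$ successively, and stop at the first $r$ with $N_r<\sqrt\kappa$. Because the $N_r$ decrease geometrically, these errors add up to at most $C\kappa^{\eta'/2}$.

It remains to compare $\bar Q_r$ with $\sum_iQ_i1\{Q_i\in\Xi_r\}$. Placing them in orthogonal spaces costs at most $2N_r\le2\sqrt\kappa$ in mean square. ∎

We apply this lemma to *graph experiments*. Take a directed graph with $N$ edges and $N'\le N+1$ vertices, which is a path or a disjoint union of cycles of length two. Its vertices carry i.i.d. variables with density $a$. Given these, its edges carry independent variables with density $b(\cdot|u,v)$, where $u,v$ are the values at the endpoints. Conditioning on separated blocks in this way is a device of Berkes, Liu & Wu (2014).

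**Proposition 13** *Consider a graph experiment with*
$$a\propto e^{\ell^1_\pi}a_0,\qquad b(\cdot|u,v)\propto e^{\ell^2_\pi(u,\cdot,v)}b_0(\cdot|u,v),$$
*and let $P_0$ correspond to $(a_0,b_0)$. Suppose that $[\ell^i_\pi]_s\le1$ with $s>1/2$, and that $N\mathbb E_0(\ell^i_\pi)^4\le\kappa\le1$. Let $\bar\ell^1_\pi$ and $\bar\ell^2_\pi$ be the functions centered under $P_0$, the second conditionally on $(u,v)$. Then the experiment is within distance $C\kappa^\eta$ of the Gaussian shift with mean $(\sqrt{N'}\bar\ell^1_\pi,\sqrt N\bar\ell^2_\pi)$ in the direct sum of the two $L^2(P_0)$ spaces. Here $C,\eta>0$ depend only on $s$.*

**Proof.** We may assume $\kappa$ small. The distance is the supremum of the distances between finite restrictions (Le Cam (1986)), so we may take the parameter set finite. We may also replace the $\ell^i_\pi$ by their conditional expectations on fine finite partitions. This preserves the hypotheses and changes both experiments arbitrarily little. Each $\ell^i_\pi$ is now a function of a label in a finite set $I$.

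We use a martingale embedding, following the approach of Eldan, Mikulincer & Zhai (2020) to the central limit theorem. For a probability $p$ on $I$, put $\nabla_pg=\sqrt p\,(g-p(g))\in\mathbb R^I$. The Wright–Fisher diffusion (Ethier & Kurtz (1986)) satisfies $dp_t(g)=\langle\nabla_{p_t}g,dW_t\rangle$. Itô's formula gives
$$\mathbb E\,p_t(z)p_t(z')=e^{-t}p_0(z)p_0(z'),\qquad z\ne z'. \tag{9}$$
So $p_t$ converges to a point mass, at a label with law $p_0$.

Realize $P_0$ in two stages. First generate the vertex labels by independent diffusions, and draw the vertex variables given their labels. Then do the same for the edges, starting each diffusion at the conditional law of its label. Define $P_\pi$ on this larger space by the original likelihood ratio. By sufficiency, the experiment is unchanged.

Fix one stage and drop the superscript of $\ell$. The likelihood factor of this stage is the terminal value of $\prod_ip_{i,t}(e^{\ell_\pi})/p_{i,0}(e^{\ell_\pi})$. This process is the stochastic exponential of $\int\langle\mathbf a_\pi,dW\rangle$, where
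$$\mathbf a_\pi(t)=\Big(\frac{\nabla_{p_{i,t}}e^{\ell_\pi}}{p_{i,t}(e^{\ell_\pi})}\Big)_i.$$
Let $\mathbf x_\pi(t)=(\nabla_{p_{i,t}}\ell_\pi)_i$, and let $\hat\Gamma_t$ be its Gram matrix. By (9), $\mathbb E_0\hat\Gamma_t=e^{-t}\Gamma$, where $\Gamma$ is the Gram matrix of the corresponding component of the Gaussian mean.

Let $\mu_{i,t}$ be the fourth central moment of $\ell_\pi$ under $p_{i,t}$. Taylor's formula, Jensen's inequality and (9) give
$$|\mathbf a_\pi-\mathbf x_\pi|^2\le C\sum_i\mu_{i,t},\qquad|\nabla_{p_{i,t}}\ell_\pi|^4\le\mu_{i,t},\qquad\mathbb E_0\mu_{i,t}\le16e^{-t}\kappa/N. \tag{10}$$

Let $\xi_i$ consist of $p_{i,t}$ and, for an edge, its two endpoint variables. Split the edges into two classes of vertex-disjoint edges; the vertices form a single class. Within a class, the $\xi_i$ are i.i.d. under every $P_\pi$. The density $D_\pi$ of $\xi_i$ relative to its law under $P_0$ is a product of at most three factors of the form $p_{t'}(e^\ell)/p_0(e^\ell)$, with $t'\in\{t,\infty\}$. Hence $D_\pi\le e^6$ and $\mathbb E_0(D_\pi-1)^4\le C\kappa/N$.

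Lemma 12, applied in each class to the forms $\operatorname{Var}_{p_{i,t}}$, gives
$$\mathbb E_\pi\mathbf d^2(\hat\Gamma_t,\mathbb E_\pi\hat\Gamma_t)\le C(\kappa e^{-t})^\eta.$$
Comparing the families $\sqrt{D_\pi}\,\nabla_{p_{i,t}}\ell_{\pi'}$ and $\nabla_{p_{i,t}}\ell_{\pi'}$ in $L^2(P_0)$, and using (10), gives
$$\mathbf d^2(\mathbb E_\pi\hat\Gamma_t,e^{-t}\Gamma)\le C\kappa e^{-t/2}.$$

Add to $W$ one independent Brownian coordinate per parameter. In the enlarged Euclidean space, select measurably a family $\mathbf b_\pi(t)$ with Gram matrix $e^{-t}\Gamma$ that minimizes $\max_\pi|\mathbf x_\pi(t)-\mathbf b_\pi(t)|$. The minimum equals $\mathbf d(\hat\Gamma_t,e^{-t}\Gamma)$. This selection is predictable and does not involve the true parameter. After decreasing $\eta$, the preceding bounds give
$$\mathbb E_\pi\int_0^\infty|\mathbf a_\pi-\mathbf b_\pi|^2dt\le C\kappa^\eta\qquad\text{for every }\pi. \tag{11}$$

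Under $P_0$, the martingales $\int\langle\mathbf b_\pi,dW\rangle$ have deterministic brackets. Their terminal vector is therefore $\mathcal N(0,\Gamma)$ and independent of everything preceding the stage. Define $P'_\pi$ by the product, over the two stages, of their stochastic exponentials. Then $(P'_\pi)$ has exactly the likelihood process of the stated Gaussian shift.

By Girsanov's theorem, the Kullback–Leibler divergence of $P_\pi$ from $P'_\pi$ is half the sum, over the two stages, of the left side of (11). Pinsker's inequality concludes the proof. ∎

### 3.5 Globalization: proof of Theorems 3 and 4.

Let $N=2\lfloor n/(8L)\rfloor-2$, and define the probability densities
$$\tau_\pi(u,w,v)=a_\pi(u)a_\pi(v)b_\pi(w|u,v),\qquad\omega_\pi=\tau_\pi(u,w,v)\,b_\pi(w'|v,u).$$
We compare three experiments:

* $\mathcal A$, the graph experiment $(a_\pi,b_\pi)$ on a path with $N$ edges;
* $\mathcal B$, made of $N/2$ independent draws from $\omega_\pi$, which is the graph experiment on $N/2$ cycles;
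* $\mathcal C$, the observation of $\sqrt{\omega_\pi}$ in white noise of level $(2N)^{-1/2}$.

Put $\varrho(\pi,\pi')=\|\tau_\pi^{1/4}-\tau_{\pi'}^{1/4}\|_4$. By Hölder's inequality, $\|\tau_\pi-\tau_{\pi'}\|_1\le4\varrho(\pi,\pi')$.

**Lemma 14** *There is $\kappa_n\to0$ such that each of $\mathcal A,\mathcal B,\mathcal C$ admits a countably valued, possibly randomized, estimator $\hat\pi\in\Theta$ with*
$$\sup_\pi P_\pi\big(N\varrho^4(\hat\pi,\pi)>\kappa_n\big)\to0.$$
*In $\mathcal A$ it can be taken independent of the two end vertices.*

**Proof.** From $\mathcal A$ or $\mathcal B$, extract two independent samples of size of order $N$ with density $g_\pi=\tau_\pi$, avoiding the end vertices. Split $\mathcal C$ by randomization into two independent white noise observations, and in this case set $g_\pi=\omega_\pi$.

By Lemma 9, $\log g_\pi$ is, up to $O(\vartheta^L)$, a signed sum of at most four terms $\log p^L_\pi$ and $\log p^{3L}_\pi$. By Proposition 10 and Carl's inequality, this family has a uniform $n^{-1/4}$-net of log-cardinality at most $CL^2n^{1/2}$.

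Use the first part of the data to select a point $\pi_1$ of the net, by the minimum distance method of Yatracos (1985) or, in white noise, by least squares. The $L^1$ error is of the order of the mesh plus $(\log\text{cardinality}/N)^{1/2}$, which is $n^{-1/4+o(1)}$. So $\pi\in U(\pi_1)$ with probability tending to one.

Condition on $\pi_1$ and apply Lemma 11, where we may assume $\delta_n\ge1/\log n$. Let $\Omega$ be the set on which all the words involved are good, and let $Q$ be the law with density $g_{\pi_1}$. On $\Omega$, let $\chi_\pi$ be $g_\pi/g_{\pi_1}$ in the sampling case and its square root in the Gaussian case. Over $U(\pi_1)$ we have $|\chi_\pi-1|\le C\delta_n$. For each dyadic $t\in[n^{-1},C\delta_n]$, the $\chi_\pi$ have a uniform $t$-net of log-cardinality at most $Ct^{-1/s}$.

For $A\subset\Omega$, let $\hat I_A$ be the empirical frequency of $A$, or $\int_A\sqrt{g_{\pi_1}}\,dZ$, computed from the second part of the data. Bernstein's inequality, or the Gaussian tail bound, gives
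$$P_\pi\Big(\Big|\hat I_A-\int_A\chi_\pi\, dQ\Big|\ge tQ(A)\Big)\le2e^{-Nt^2Q(A)/C}.$$
For each $t$, test all sets $A=\{\chi-\chi'>5t\}$, with $\chi,\chi'$ in the $t$-net, for which $Nt^2Q(A)\ge C't^{-1/s}$. Say that a parameter passes if all these deviations are less than $tQ(A)$. For large $C'$, the true parameter fails with probability at most $\sum_t2\exp(-t^{-1/s})\to0$.

Let $\hat\pi\in U(\pi_1)$ be a parameter that passes, and put $\hat\pi=\pi_1$ if there is none. The conditions are finitely many and open, so $\hat\pi$ can be chosen in a fixed countable set.

Suppose that $\pi$ and $\hat\pi$ both pass, and let $\chi,\chi'$ be their approximants in the net. On $A=\{\chi-\chi'>5t\}$ we have $\chi_\pi-\chi_{\hat\pi}>3t$, so this set cannot have been tested. By symmetry,
$$Q(|\chi_\pi-\chi_{\hat\pi}|>7t)\le CN^{-1}t^{-2-1/s}.$$
Summing over $t$ gives
$$N\int_\Omega|\chi_\pi-\chi_{\hat\pi}|^4\,dQ\le C\delta_n^{2-1/s}+Cn^{-3}\to0.$$
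Both $g_\pi$ and $g_{\hat\pi}$ give mass $O(n^{-3})$ to $\Omega^c$. Hence $N\|g_\pi^{1/4}-g_{\hat\pi}^{1/4}\|_4^4\to0$ uniformly. By Minkowski's inequality, this distance can only decrease when $\omega$ is replaced by its marginal $\tau$. ∎

**Local equivalence.** Fix $\pi_0$ and restrict the parameter to $\{N\varrho^4(\pi,\pi_0)\le\kappa_n\}$, which lies in $U(\pi_0)$ for large $n$. The functions of Lemma 11 are bounded, so $N\mathbb E_{\pi_0}(\ell^i_\pi)^4\le C\kappa_n+CN\vartheta^L\to0$.

Replace $a_\pi,b_\pi$ by $\tilde a_\pi\propto e^{\ell^1_\pi}a_{\pi_0}$ and $\tilde b_\pi\propto e^{\ell^2_\pi}b_{\pi_0}$. Two probabilities that are proportional on a set differ in total variation by at most the larger of their masses outside it. So the law of a vertex changes by $O(n^{-3})$. The conditional law of an edge changes by at most $b_\pi({\rm bad})+e^2b_{\pi_0}({\rm bad})$. This has mean $O(n^{-3})$, because $a_\pi\le e\,a_{\pi_0}$ on good words. All three experiments therefore change by $o(1)$.

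By Proposition 13, $\mathcal A$ and $\mathcal B$ are within $o(1)$ of the Gaussian shift with mean $\sqrt N(\bar\ell^1_\pi,\bar\ell^2_\pi)$. The extra vertex of $\mathcal A$ moves this mean by only $O(N^{-1/2})$.

After centering, $\mathcal C$ is the Gaussian shift in $L^2(\omega_{\pi_0})$ with mean
$$\sqrt{2N}\Big(\sqrt{\tilde\omega_\pi/\omega_{\pi_0}}-1\Big)=\sqrt{N/2}\,\Big(\bar\ell^1_\pi(u)+\bar\ell^1_\pi(v)+\bar\ell^2_\pi(uwv)+\bar\ell^2_\pi(vw'u)\Big)+\text{remainder}.$$
By Taylor's formula, the remainder has norm at most $C\sqrt N\max_i\|\ell^i_\pi\|_4^2\to0$. The four terms lie in mutually orthogonal subspaces, so the main part has the same Gram matrix as $\sqrt N(\bar\ell^1_\pi,\bar\ell^2_\pi)$. Thus the restrictions of $\mathcal A,\mathcal B,\mathcal C$ are at distance $o(1)$ from each other, uniformly in $\pi_0$.

**Global equivalence.** We use two halves, as in Nussbaum (1996). In a product of two of these experiments, compute $\hat\pi$ from one factor, and apply to the other the local Markov kernel associated with $\pi_0=\hat\pi$. By Lemma 14, this changes the type of the other factor with error $o(1)$. Hence $\mathcal A\otimes\mathcal A$, $\mathcal B\otimes\mathcal B$ and $\mathcal C\otimes\mathcal C$ are asymptotically equivalent over $\Theta$.

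Since $N=n/m+O(1)$, Lemma 9 shows that $\mathcal C\otimes\mathcal C$ is asymptotically equivalent to $\mathcal G_n$. By the same lemma, $\mathcal E_n$ lies, up to $o(1)$, between the path experiments with $2N+1$ and $2N+O(1)$ edges.

Deleting the middle edge of the shorter path gives $\mathcal A\otimes\mathcal A$. Conversely, from $\mathcal A\otimes\mathcal A$ we can simulate under $\hat\pi$ the bounded number of vertices and edges missing from the longer path. The error is $O(\mathbb E\|\tau_{\hat\pi}-\tau_\pi\|_1)=o(1)$. Adding a bounded number of loops in the same way identifies $\mathcal B\otimes\mathcal B$ with $\mathcal L_n$. This proves (3). ∎

### 3.6 Proof of Theorem 2.

**A subfamily.** Fix a small $c_1>0$, and then a much smaller $\gamma>0$. The constants below do not depend on $\gamma$. Put $M=\lfloor(c_1\sqrt n/\gamma)^{1/d}\rfloor$ and $D=M^{2d}$. For each of the $D$ integer pairs $\theta=(u,v)\in[M,2M)^d\times[3M,4M)^d$, set
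$$\pi_\theta(x,x')=1+\operatorname{Re}\big(z_\theta e_u(x)e_v(x')\big),\qquad z_\theta=\frac{\gamma\sqrt{2/(n-1)}}{\hat k(u)\hat k(v)}.$$
Since $\sigma+2\alpha\le d$, we have $|z_\theta|M^\sigma\le Cc_1$. So $\pi_\theta\in\mathcal P_\sigma$ when $c_1$ is small. Its stationary density is $1$.

Under $\pi_0=1$, the $Y_i$ are independent and uniform. Expand the likelihood ratio $\Lambda_\theta$ by choosing, on each edge $(i,i+1)$, the constant term or one of the two conjugate characters. Different choices give different characters of $Y$, which are orthogonal. At a site touched by a chosen edge, the frequency is one of $\pm u$, $\pm v$, $\pm u\pm v$, and has modulus of order $M$.

The total squared weight $w_j$ of a maximal run of $j$ chosen edges thus satisfies
$$w_1=\frac{\gamma^2}{n-1},\qquad w_j\le w_1\big(C|z_\theta|^2M^{-2\alpha}\big)^{j-1}.$$
Here $|z_\theta|M^{-\alpha}\le CM^{\alpha-d}\to0$. Consequently,
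$$\mathbb E_0\Lambda_\theta^2\le\Big(1+\sum_jw_j\Big)^{n-1}\le e^{\gamma^2}+o(1).$$
For large $n$ we can therefore write
$$\Lambda_\theta=1+S_\theta+R_\theta,\qquad S_\theta=\gamma\sqrt{\tfrac2{n-1}}\sum_{i<n}\operatorname{Re}\big(e_u(Y_i)e_v(Y_{i+1})\big),\qquad\|R_\theta\|_2\le\gamma^2.$$
For fixed $\theta$, the summands of $S_\theta$ are i.i.d. So $\|S_\theta\|_2=\gamma$ and $\|S_\theta\|_4\le2\gamma$, which gives $\mathbb E_0|\Lambda_\theta-1|\asymp\gamma$.

**Equivalence would force a correlation.** Suppose that $\Delta(\mathcal E_n,\mathcal G'_n)\to0$ along a subsequence. Relative to $\pi_0$, the likelihood ratios of $\mathcal G'_n$ are $\exp(G_\theta-\upsilon_\theta^2/2)$, where $(G_\theta)$ is a centered Gaussian vector with variances $\upsilon_\theta^2$. Pairwise total variation distances in the two experiments agree up to $o(1)$, so $\upsilon_\theta\asymp\gamma$.

Couple $Y$ and $G$ under $\pi_0$ through a kernel from $\mathcal E_n$ to $\mathcal G_n'$ with error $o(1)$. Modify $G$ on an event of probability $o(1)$ so that its law is exactly Gaussian. Since $\|\Lambda_\theta\|_2$ is bounded, $\mathbb E[\Lambda_\theta\psi(G_\theta)]$ differs by $o(1)$ from the integral of $\psi$ against $\mathcal N(\upsilon_\theta^2,\upsilon_\theta^2)$, uniformly in $\theta$ and in $|\psi|\le1$.

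By truncation, $\mathbb E[\Lambda_\theta G_\theta]=\upsilon_\theta^2+o(1)$. Hence, for small $\gamma$ and large $n$,
$$\sum_\theta\mathbb E[S_\theta G_\theta]\ge\sum_\theta\big(\upsilon_\theta^2-\gamma^2\upsilon_\theta-o(1)\big)\ge\gamma^2D/C. \tag{12}$$

**No coupling achieves it.** Let $H(y,y')=\sum_\theta G_\theta\operatorname{Re}(e_u(y)e_v(y'))$, so that $\mathbb E\int H^2\le C\gamma^2D$. Cut $\mathbb T^{2d}$ into $D$ equal cubes $B$. Put $H_B=\sup_B|H|$, and let $N_B$ be the number of pairs $(Y_i,Y_{i+1})$ in $B$. We use three bounds.

* The polynomial $H$ has degree at most $4M$. Sobolev's inequality on each cube and Bernstein's inequality for trigonometric polynomials give $\sum_BH_B^2\le CD\int H^2$.
* Moments of a seminorm of a Gaussian vector are equivalent, so $\|H_B\|_4\le C\|H_B\|_2$.
* Separating even and odd $i$ writes $N_B$ as a sum of two binomial variables. As $n\le D$, this gives $\|N_B\|_{4/3}\le C(n/D)^{3/4}$.

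By Hölder's inequality, for any coupling,
$$\sum_\theta\mathbb E[S_\theta G_\theta]\le\frac{C\gamma}{\sqrt n}\sum_B\|N_B\|_{4/3}\|H_B\|_4\le C\gamma^2D\,(n/D)^{1/4}.$$
Since $n/D\to\gamma^2/c_1^2$, this contradicts (12) when $\gamma$ is small enough. ∎
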